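# Mean-solve preconditioners of optimal order for affine stochastic Galerkin finite element discretizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncation preconditioners for the stochastic Galerkin finite element method are applied through block Gauss–Seidel sweeps, whose main cost lies in solves with the mean stiffness matrix. We ask how few of these *mean solves* suffice. We consider a diffusion coefficient that is affine in $M$ independent uniform parameters, and we use the $N_y$ Legendre polynomials of total degree at most $k$. The absolute values of the fluctuation terms are assumed to sum to at most $\tau<1$ times the mean, and those beyond the first $r$ to at most half the mean. For linear preconditioners built from mean solves, products with the stiffness matrices and data-independent scalars, we prove that the least number of mean solves giving uniform spectral bounds of ratio 2 is of exact order
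$$
N_y\sqrt r\,\log\bigl(1+\sqrt{\nu/r}\bigr),\qquad \nu=\min\{(1-\tau)^{-1/2},\,1+k/M\}.
$$
For fixed $r$, the dependence on $1/(1-\tau)$ is therefore at most logarithmic, uniformly in $M$, $k$ and the mesh. The upper bound comes from an explicit multilevel family of block triangular sweeps. The lower bound comes from a Markov inequality for matrix polynomials.

## 1. Introduction

The stochastic Galerkin finite element method (SGFEM) turns a partial differential equation with random inputs into one large coupled linear system. Many solvers for this system repeatedly call a solver for a single deterministic problem, the one with the mean coefficient. The number of these calls is a natural measure of their cost.

Our model problem is
$$
-\nabla\cdot\bigl(a(x,y)\nabla u(x,y)\bigr)=f(x)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad a(x,y)=a_0(x)+\sum_{m\ge1}a_m(x)y_m .
$$
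With $M$ active parameters and $N_y$ orthonormal polynomials, the SGFEM matrix is
$$
A=I\otimes K_0+\sum_{m=1}^M G_m\otimes K_m, \tag{1.1}
$$
where $K_m$ is the stiffness matrix with coefficient $a_m$. We call a solve with $K_0$ a *mean solve*.

The mean-based preconditioner $P_0=I\otimes K_0$ goes back to Ghanem and Kruger [5] and was analyzed by Powell and Elman [10]. If $|y_m|\le1$ and $\sum_m|a_m|\le\tau a_0$, its condition number is at most $(1+\tau)/(1-\tau)$. Kubínová and Pultarová [7] give refined bounds under this pointwise assumption. A fixed error reduction by the conjugate gradient (CG) method thus takes $O(N_y(1-\tau)^{-1/2})$ mean solves.

Several alternatives address large fluctuations. They include Ullmann's Kronecker product preconditioner [14], the splitting and multilevel methods compared by Rosseel and Vandewalle [12], the block triangular preconditioners of Zheng, Lin and Xu [17], and the truncated hierarchical preconditioners of Sousedík and Ghanem [13]. The last were recently extended to optimal control in [8].

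Bespalov, Loghin and Youngnoi [2] studied the truncation preconditioner $P_r$, obtained by stopping the sum in (1.1) at $m=r$. On complete polynomial spaces $P_r$ does not decouple in general. They therefore replace it by its symmetric block Gauss–Seidel (SBGS) approximation
$$
\tilde P_r=(P_0+S_r)P_0^{-1}(P_0+S_r^T),
$$
where $S_r$ is the strictly lower block triangular part of $P_r$. This costs $2N_y$ mean solves and gives spectral bounds independent of the discretization. The bounds degenerate as $\tau\to1$. In the worst case $\tilde P_r$ gains at most a constant factor over $P_0$ (Remark 2.3).

This raises a question. *How many mean solves are really needed to apply the inverse of $P_r$, or of $A$, to within a constant factor?* We answer it up to absolute constants, for uniform parameters and the class of preconditioners in Definition 2.1. Suppose that $\sum_{m>r}|a_m|\le a_0/2$, and let $\nu$ be as in the abstract. Then the optimal worst-case number of mean solves per block of unknowns has order
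$$
\sqrt r\,\log(2\nu/r)\quad\text{if } r\le\nu,\qquad\qquad \sqrt\nu\quad\text{if } r\ge\nu .
$$
For fixed $r$, a logarithm replaces the factor $(1-\tau)^{-1/2}$. Truncation has a different role in our construction. The sweeps retain all the matrices $K_m$, and only certain scalar filters acting on the polynomial index are restricted to the first $r$ variables.

We are not aware of an earlier logarithmic bound for mean-solve preconditioners, or of an earlier nontrivial lower bound for the whole class. The $\sqrt\kappa$ lower bounds for general positive definite systems [9, 4] count products with the entire matrix. They do not apply when individual blocks can be accessed.

The construction draws on the square-root gain of over-relaxation [1], on additive subspace corrections [16], and on Littlewood–Paley decompositions. The factor $\sqrt r$ has an analogue in lower bounds for finite-sum optimization [15]. Other borrowed tools are identified where they are used.

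Section 2 fixes the setting and states the main theorem. Section 3 constructs and analyzes the multilevel preconditioner, and section 4 modifies it for moderate $k/M$. Section 5 proves the lower bound, and section 6 lists open problems.

## 2. Problem formulation

We write $X\lesssim Y$ if $X\le CY$ with an absolute constant $C$, and $X\asymp Y$ if also $Y\lesssim X$. Symmetric matrices are compared as quadratic forms. The Euclidean norm is $\|\cdot\|$, and $\Lambda(\cdot)$ denotes the spectrum.

### 2.1. The coefficient and the Galerkin matrices

Fix integers $k\ge0$ and $1\le r\le M$, and a number $0<\tau<1$. The parameters $y_m$ are independent and uniform on $[-1,1]$.

The *data* consist of a bounded Lipschitz domain $\Omega\subset\mathbb R^d$ with $d\le3$, a finite element subspace of $H_0^1(\Omega)$ with a basis, and functions $a_0,\dots,a_M\in L^\infty(\Omega)$ with $\operatorname{ess\,inf}a_0>0$. The data are *admissible* if
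$$
\sum_{m=1}^M|a_m|\le\tau a_0,\qquad \sum_{m=r+1}^M|a_m|\le\tfrac12a_0\qquad\text{a.e. in }\Omega. \tag{2.1}
$$
The second condition is vacuous for $r=M$. If $\sum_{m\ge1}\|a_m\|_\infty<\infty$, it holds with $r$ bounded independently of $M$. Both affine test problems in [2] are admissible with $r=1$ and $\tau=0.9999$.

The orthonormal Legendre polynomials are indexed by
$$
\mathbb I=\{\alpha\in\mathbb N_0^M:|\alpha|\le k\},\qquad N_y=\#\mathbb I=\binom{M+k}{k},
$$
in order of increasing total degree $|\alpha|$. Let $e_m$ be the $m$th coordinate vector. The only nonzero entries of $G_m$ are
$$
[G_m]_{\alpha,\alpha+e_m}=[G_m]_{\alpha+e_m,\alpha}=c_{\alpha_m+1},\qquad c_j=\frac{j}{\sqrt{4j^2-1}}\in\Bigl(\frac12,\frac1{\sqrt3}\Bigr]. \tag{2.2}
$$
Since $G_m$ is the Galerkin matrix of multiplication by $y_m$, we have $-I\le G_m\le I$.

Let $K_m^\pm$ and $K_*$ be the stiffness matrices with coefficients $\max\{\pm a_m,0\}$ and $a_0-\sum_{m=1}^M|a_m|$, respectively. They are positive semidefinite, and
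$$
A=I\otimes K_*+\sum_{m=1}^M\sum_\pm(I\pm G_m)\otimes K_m^\pm,\qquad K_0=K_*+\sum_{m=1}^M\sum_\pm K_m^\pm. \tag{2.3}
$$
In particular $(1-\tau)P_0\le A\le2P_0$. Put $\|\mathbf v\|_A^2=\mathbf v^TA\mathbf v$ and $\|\mathbf v\|_0^2=\mathbf v^TP_0\mathbf v$.

Write each of $K_*$ and $K_m^\pm$ as a sum of matrices $\mathbf c\mathbf c^T$. Then $\|\mathbf v\|_A^2$ is a finite sum of terms $v^TXv$, with $v=(I\otimes\mathbf c^T)\mathbf v$ and $X\in\{I,I\pm G_m\}$. The corresponding terms $\|v\|^2$ sum to $\|\mathbf v\|_0^2$. We say that an estimate follows *termwise* when it is obtained by summing over this decomposition. A similar local splitting is used in [7].

### 2.2. Mean-solve preconditioners

It is convenient to let the preconditioner $B$ approximate $A^{-1}$.

**Definition 2.1.** A *scheme with $Q$ mean solves* computes $B\mathbf f$ from $\mathbf f=(\mathbf f_\alpha)_{\alpha\in\mathbb I}$ by
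$$
K_0\mathbf w_i=\sum_\alpha[C_{\rm in}]_{i\alpha}\mathbf f_\alpha+\sum_{j<i}\sum_{m=0}^M[C_m]_{ij}K_m\mathbf w_j\quad(i=1,\dots,Q),\qquad (B\mathbf f)_\alpha=\sum_i[C_{\rm out}]_{\alpha i}\mathbf w_i .
$$
The real scalars may depend on $r,M,k,\tau$, but not on the data. The scheme has *quality* $\kappa$ if, for all admissible data, $B$ is symmetric and $\Lambda(BA)\subset[1,\kappa]$. We denote by $Q_*$ the least $Q$ for which a scheme of quality 2 exists.

The lower endpoint 1 is only a normalization. Schemes are closed under sums, under products $B_1AB_2$, and under multiplication on either side by $X\otimes I$ with $X$ independent of the data. The numbers of solves add. Block forward and backward substitution are schemes when the diagonal blocks are nonzero multiples of $K_0$ and the other blocks are fixed combinations of the $K_m$. Thus $P_0^{-1}$, $\tilde P_r^{-1}$ and their polynomial accelerations are schemes.

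Given a scheme of quality $\kappa$ with $Q$ solves, Chebyshev polynomials provide a polynomial $\pi$ of degree $O(\sqrt\kappa)$ with $t\pi(t)\in[1,2]$ on $[1,\kappa]$. The scheme $\pi(BA)B$ has quality 2, so
$$
Q_*\lesssim Q\sqrt\kappa. \tag{2.4}
$$
The product $Q\sqrt\kappa$ is also the usual bound on the number of mean solves that CG needs for a fixed error reduction.

Define
$$
n=(1-\tau)^{-1/2},\qquad \nu=\min\{n,\,1+k/M\},\qquad \Phi_r(t)=\sqrt r\,\log\bigl(1+\sqrt{t/r}\bigr).
$$

**Theorem 2.2.** *In the setting of §2.1,*
$$
Q_*\asymp N_y\,\Phi_r(\nu).
$$
*Moreover, every scheme with $Q$ mean solves and quality $\kappa$ satisfies $Q\sqrt\kappa\gtrsim N_y\Phi_r(\nu)$. Both statements remain true if only data with $a_m=0$ for $m>r$ are admitted, that is, if $A=P_r$.*

**Remark 2.3.** Take $a_0=1$, $a_1=\tau$ and all other $a_m=0$. Then $A=(I+\tau G_1)\otimes K_0$. By (2.2), the strictly lower triangular part of $G_1$ has norm at most $3^{-1/2}$, so $\tilde P_r\asymp P_0$. Since $c_j\ge1/2$, we also have
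$$
\lambda_{\min}(I+\tau G_1)\le1-\tau\cos\frac{\pi}{k+2},\qquad \lambda_{\max}(I+\tau G_1)\ge1.
$$
Hence both $P_0^{-1}$ and $\tilde P_r^{-1}$ have $Q\sqrt\kappa\gtrsim N_y\min\{n,k+1\}$, for every $r$.

## 3. Filtered triangular preconditioners

In this section we prove that $Q_*\lesssim N_y\Phi_r(n)$.

### 3.1. Shifts and filters

Extend vectors in $\mathbb R^{N_y}$ by zero outside $\mathbb I$, and define
$$
(Z_mv)_\alpha=\sqrt{\frac{2\alpha_m+1}{2\alpha_m+3}}\;v_{\alpha+e_m},\qquad m=1,\dots,M.
$$
These matrices are strictly upper triangular contractions. Unlike the $G_m$, they always commute.

A *filter* is a rational function $f$ of $z\in\mathbb C^M$ with real coefficients that is holomorphic near the closed unit polydisc. Inequalities between filters are understood on that polydisc. We define $f(Z)$ by the Taylor series, which terminates, and put $T_f=f(Z)\otimes I$.

Part (b) of the next lemma is an elementary case of von Neumann's inequality.

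**Lemma 3.1.** (a) *For every $m$, either sign and all $v$,*
$$
\tfrac12\|(I\pm Z_m)v\|^2\le v^T(I\pm G_m)v\le\|(I\pm Z_m)v\|^2 .
$$
(b) *If finitely many filters satisfy $\sum_l|f_l|^2\le C$, then*
$$
\sum_l\|T_{f_l}\mathbf v\|_A^2\le C\|\mathbf v\|_A^2,\qquad \Bigl\|\sum_lT_{f_l}\mathbf v_l\Bigr\|_A^2\le C\sum_l\|\mathbf v_l\|_A^2 .
$$
*The same inequalities hold for the matrices $f_l(Z)$ in the Euclidean norm.*

*Proof.* Put $\omega_\alpha=\prod_j(2\alpha_j+1)$ and $v_\alpha=\sqrt{\omega_\alpha}\,b_\alpha$. In the variables $b$, the matrix $Z_m$ is the backward shift $(\mathsf S_mb)_\alpha=b_{\alpha+e_m}$. By (2.2),
$$
v^T(I\pm G_m)v=\sum_\alpha\omega^{(m)}_\alpha(b_\alpha\pm b_{\alpha+e_m})^2,\qquad \omega_\alpha^{(m)}=\frac{\alpha_m+1}{2\alpha_m+1}\,\omega_\alpha .
$$
Since $\omega_\alpha/2\le\omega_\alpha^{(m)}\le\omega_\alpha$, this proves (a).

On $\ell^2(\mathbb N_0^M)$, the operator $f(\mathsf S)$ is the adjoint of multiplication of power series by $f$. The multiplication operators satisfy both inequalities in (b), by Parseval's identity and the pointwise Cauchy–Schwarz inequality. Taking adjoints exchanges the two inequalities, so both hold for the $f_l(\mathsf S)$ in $\ell^2$.

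Each of the weights $\omega$ and $\omega^{(m)}$ is a product of positive nondecreasing univariate sequences. It can therefore be written as $\sum_{\gamma\le\alpha}d_\gamma$ with $d_\gamma\ge0$. It follows that $\|v\|^2$ and $v^T(I\pm G_m)v$ are nonnegative combinations of the quantities
$$
\|\mathsf S^\gamma b\|_{\ell^2}^2\qquad\text{and}\qquad\|\mathsf S^\gamma(I\pm\mathsf S_m)b\|_{\ell^2}^2,
$$
respectively. The operators appearing here commute with $f_l(\mathsf S)$. Both inequalities thus hold for these quadratic forms, and termwise for $\|\cdot\|_A^2$. ∎

The following block upper triangular matrix will replace the Gauss–Seidel factor:
$$
E=P_0+\sum_{m=1}^MZ_m\otimes K_m=I\otimes K_*+\sum_{m=1}^M\sum_\pm(I\pm Z_m)\otimes K_m^\pm .
$$

**Lemma 3.2.** *For all $\mathbf v$ and $\mathbf w$,*
$$
\mathbf w^TE\mathbf w\ge\tfrac12\|\mathbf w\|_A^2,\qquad |\mathbf w^TE\mathbf v|\le\sqrt2\,\|\mathbf w\|_0\|\mathbf v\|_A .
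$$

*Proof.* Since $Z_m$ is a contraction, Lemma 3.1(a) gives
$$
2w^T(I\pm Z_m)w\ge\|(I\pm Z_m)w\|^2\ge w^T(I\pm G_m)w .
$$
It also gives $|w^T(I\pm Z_m)v|^2\le2\|w\|^2\,v^T(I\pm G_m)v$. Both claims follow termwise, the second by the Cauchy–Schwarz inequality. ∎

### 3.2. Analysis of one sweep

**Proposition 3.3.** *Let $p$ be a filter that depends only on $z_1^2,\dots,z_M^2$, with $|p|\le1$ and $\beta:=1-p(0)>0$. For $\varepsilon>0$ put*
$$
U=T_{1-p},\qquad F=A(U-\beta I)+2\beta(E+\varepsilon P_0),\qquad R=\tfrac12U\bigl(F^{-1}+F^{-T}\bigr)U^T. \tag{3.1}
$$
*Then $R$ is a scheme with $2N_y$ mean solves, and $0\le R\le2A^{-1}$. Furthermore, for all $\mathbf g$ and $\mathbf v$,*
$$
|\mathbf g^TU\mathbf v|^2\lesssim\Bigl(1+\frac\beta\varepsilon\Bigr)(\mathbf g^TR\mathbf g)\bigl(\|\mathbf v\|_A^2+\varepsilon^2\|\mathbf v\|_0^2\bigr). \tag{3.2}
$$

*Proof.* The matrix $U-\beta I$ lowers the total degree by at least two, and $A$ raises it by at most one. Hence $F$ is block upper triangular with diagonal blocks $2\beta(1+\varepsilon)K_0$. This proves the first claim.

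Let $U^\dagger$ be the adjoint of $U$ in the $A$-inner product. By Lemma 3.1(b), $I-U$ is a contraction in $\|\cdot\|_A$, and so is $I-U^\dagger$. Thus $2\mathbf w^TAU\mathbf w$ bounds both $\|U\mathbf w\|_A^2$ and $\|U^\dagger\mathbf w\|_A^2$. By Lemma 3.2, the term $2\beta E$ in $F$ compensates for $-\beta A$. Therefore
$$
\mathbf w^TF\mathbf w\ge\tfrac12\max\bigl\{\|U\mathbf w\|_A^2,\|U^\dagger\mathbf w\|_A^2\bigr\}+2\beta\varepsilon\|\mathbf w\|_0^2 . \tag{3.3}
$$

Now choose $\mathbf w=F^{-T}U^T\mathbf g$. Then $\mathbf g^TU=\mathbf w^TF$, and
$$
\mathbf g^TR\mathbf g=\mathbf g^TU\mathbf w=\mathbf w^TF\mathbf w\ge0 .
$$
By the Cauchy–Schwarz inequality and (3.3),
$$
(\mathbf g^TR\mathbf g)^2\le(\mathbf g^TA^{-1}\mathbf g)\,\|U\mathbf w\|_A^2\le2(\mathbf g^TA^{-1}\mathbf g)(\mathbf g^TR\mathbf g),
$$
so $R\le2A^{-1}$.

Finally, Lemma 3.2 and $A\le2P_0$ give
$$
|\mathbf g^TU\mathbf v|=|\mathbf w^TF\mathbf v|\le\|U^\dagger\mathbf w\|_A\|\mathbf v\|_A+\beta\|\mathbf w\|_0\bigl(3\sqrt2\,\|\mathbf v\|_A+2\varepsilon\|\mathbf v\|_0\bigr).
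$$
By (3.3), $\|U^\dagger\mathbf w\|_A^2\le2\,\mathbf g^TR\mathbf g$ and $\beta^2\|\mathbf w\|_0^2\le\frac{\beta}{2\varepsilon}\,\mathbf g^TR\mathbf g$. This proves (3.2). ∎

Without a filter, that is, with $p=0$, the loss in (3.2) is of order $1/\varepsilon$. We next construct filters for which $\beta/\varepsilon\lesssim r$ at every scale.

### 3.3. Spectral analysis of the multilevel preconditioner

Put $\varepsilon_l=4^{l-1}/n$, and let $L$ be the least positive integer with $r\varepsilon_L\ge1$. Then
$$
L\le2+\log_4\max\{1,n/r\}. \tag{3.4}
$$
Set $p_0=1$ and $p_L=p_{L+1}=0$. For $1\le l<L$ define
$$
h_l=p_{l-1}\prod_{m=1}^r\frac{1-z_m^2}{1+\varepsilon_l-z_m^2},\qquad p_l=\frac{h_l}{2-h_l}. \tag{3.5}
$$
Since $\operatorname{Re}(1-z_m^2)\ge0$, the $m$th factor of the product has modulus at most $\min\{1,|1-z_m^2|/\varepsilon_l\}$. By induction, every $p_l$ is a filter with $|p_l|\le1$.

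With $\phi(t)=3t^2-2t^3$, define for $1\le l\le L$
$$
\sigma_l=p_{l-1}(1-p_l),\qquad \xi_l=(1+2p_l)\,\frac{\phi(p_{l-1})-\phi(p_{l+1})}{p_{l-1}} .
$$
The quotient $p_{l+1}/p_{l-1}$ is a filter, and hence so is $\xi_l$. The $\xi_l$ are needed only in the analysis.

**Lemma 3.4.** *With all sums taken over $1\le l\le L$, the following hold.*

1. $\sum_l\sigma_l(1-p_l)\xi_l=1$.
2. *The numbers $\beta_l=1-p_l(0)$ satisfy $0<\beta_l/\varepsilon_l\le4\min\{r,n\}$ for $1\le l\le L$.*
3. $\sum_l|\sigma_l|^2\le12$ *and* $\sum_l|\xi_l|^2\lesssim1$.
4. $\sum_l\varepsilon_l^2|\xi_l|^2\lesssim|1+\varepsilon_1\pm z_m|^2$ *for every $m\le r$ and either sign.*

*Proof.* (1) Put $u_l=1-\phi(p_l)=(1-p_l)^2(1+2p_l)$. The sum equals
$$
\sum_lu_l(u_{l+1}-u_{l-1})=u_Lu_{L+1}-u_0u_1=1 .
$$

(2) Clearly $0<\beta_l\le1$, so $\beta_l/\varepsilon_l\le n$. For $1\le l<L$,
$$
\beta_l\le2\bigl(1-h_l(0)\bigr)\le2(\beta_{l-1}+r\varepsilon_l).
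$$
Starting from $\beta_0=0$, induction gives $\beta_l\le4r\varepsilon_l$. Also $\beta_L=1\le r\varepsilon_L$.

(3) Fix $z$ and put $t_l=|p_l(z)|$. By (3.5), $t_l\le t_{l-1}/(2-t_{l-1})$. Hence $t_l$ is nonincreasing and $t_{l-1}(1-t_{l-1})\le2(t_{l-1}-t_l)$. Consequently,
$$
t_{l-1}(1-t_l)\le3(t_{l-1}-t_l). \tag{3.6}
$$
If $p=h/(2-h)$ with $|h|\le1$, then
$$
|1-p|^2=\frac{4|1-h|^2}{|2-h|^2}\le\frac{8(1-\operatorname{Re}h)}{|2-h|^2}=2(1-|p|^2).
$$
Thus $|1-p_l|^2\le4(1-t_l)$, and this is also true for $l=0,L,L+1$.

By (3.6), both $|p_{l-1}(1-p_l)|^2$ and $|p_l(1-p_{l-1})|^2$ are at most $12(t_{l-1}-t_l)$. The first of these two products is $\sigma_l$, and their difference is $p_{l-1}-p_l$. Summing gives
$$
\sum_l|\sigma_l|^2\le12,\qquad\sum_l|p_{l-1}-p_l|^2\le48 .
$$
On the segment joining $p_{l-1}$ and $p_{l+1}$ we have $|\phi'|\le12t_{l-1}$. Therefore
$$
|\xi_l|\le36\,|p_{l-1}-p_{l+1}|\le72\,t_{l-1}, \tag{3.7}
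$$
by continuity also at the zeros of $p_{l-1}$. The first inequality in (3.7) completes the proof of (3).

(4) Put $\delta=|1-z_m^2|$. By (3.5), $t_{l-1}\le\prod_{j=1}^{l-1}\min\{1,\delta/\varepsilon_j\}$. Hence $\varepsilon_lt_{l-1}$ equals $\varepsilon_1$ for $l=1$ and is at most $4\delta$ for $l=2$. For $l\ge3$, keeping the last two factors shows that it is at most $\min\{\varepsilon_l,64\delta^2/\varepsilon_l\}$. Using (3.7) and summing two geometric series, we obtain
$$
\sum_l\varepsilon_l^2|\xi_l|^2\lesssim\varepsilon_1^2+\delta^2\le\varepsilon_1^2+4|1\pm z_m|^2\le4|1+\varepsilon_1\pm z_m|^2 . \qquad∎
$$

Let $R_l$ be the matrix $R$ in (3.1) with $p=p_l$ and $\varepsilon=\varepsilon_l$. Our preconditioner is
$$
B=\sum_{l=1}^LT_{\sigma_l}R_lT_{\sigma_l}^T. \tag{3.8}
$$
We will use the following fact, which expresses that an operator and its adjoint have equal norms. For positive definite matrices $A_j$ and arbitrary matrices $X_j$,
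$$
\Bigl\|\sum_jX_j\mathbf v_j\Bigr\|_A^2\le C\sum_j\|\mathbf v_j\|_{A_j}^2\ \text{ for all }(\mathbf v_j)\quad\Longleftrightarrow\quad\sum_jX_jA_j^{-1}X_j^T\le CA^{-1}. \tag{3.9}
$$

**Theorem 3.5.** *The preconditioner (3.8) is symmetric and uses $2LN_y$ mean solves. There is an absolute constant $c>0$ such that, for all admissible data,*
$$
\Lambda(BA)\subset\Bigl[\frac{c}{\min\{r,n\}},\,24\Bigr].
$$
*Consequently $Q_*\lesssim N_y\Phi_r(n)$.*

*Proof.* By Proposition 3.3, Lemma 3.4(3), Lemma 3.1(b) and (3.9),
$$
B\le2\sum_lT_{\sigma_l}A^{-1}T_{\sigma_l}^T\le24A^{-1}.
$$

For the lower bound, put $Y=\sum_l\varepsilon_l^2\,\xi_l(Z)^T\xi_l(Z)$ and fix $m\le r$. By Lemma 3.4(4), we may apply Lemma 3.1(b) to the filters $\varepsilon_l\xi_l/(1+\varepsilon_1\pm z_m)$. This gives
$$
v^TYv\lesssim\|((1+\varepsilon_1)I\pm Z_m)v\|^2 .
$$
Since $\varepsilon_1^2=1-\tau$, Lemma 3.1(a) yields
$$
Y\lesssim(1-\tau)I+(I\pm G_m),\qquad m\le r .
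$$
In particular $Y\lesssim I$. The second condition in (2.1) implies $K_0\le2K_*+2\sum_{m\le r}\sum_\pm K_m^\pm$. Hence, by (2.3),
$$
Y\otimes K_0\lesssim(1-\tau)P_0+A\le2A .
$$
Together with Lemma 3.4(3) and Lemma 3.1(b), this shows that the vectors $\mathbf v_l=T_{\xi_l}\mathbf v$ satisfy
$$
\sum_l\bigl(\|\mathbf v_l\|_A^2+\varepsilon_l^2\|\mathbf v_l\|_0^2\bigr)\lesssim\|\mathbf v\|_A^2 .
$$

By Lemma 3.4(1),
$$
\mathbf g^T\mathbf v=\sum_l(T_{\sigma_l}^T\mathbf g)^T\,T_{1-p_l}\mathbf v_l .
$$
Apply (3.2) to each term. Lemma 3.4(2) and the Cauchy–Schwarz inequality then give
$$
|\mathbf g^T\mathbf v|^2\lesssim\min\{r,n\}\,(\mathbf g^TB\mathbf g)\,\|\mathbf v\|_A^2 .
$$
The choice $\mathbf v=A^{-1}\mathbf g$ proves the lower spectral bound. Finally, (2.4) and (3.4) give
$$
Q_*\lesssim N_yL\sqrt{\min\{r,n\}}\lesssim N_y\Phi_r(n). \qquad∎
$$

**Remark 3.6.** This section uses only that $\mathbb I$ is finite and downward closed. Theorem 3.5 therefore holds for every such index set, including tensor-product and anisotropic ones.

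### 3.4. Implementation

No dense matrix needs to be formed. A factor of the product in (3.5) maps an input $v$ to an output $w$ by the recurrence $(1+\varepsilon_l)w=v+Z_m^2(w-v)$. The step from $h_l$ to $p_l$ is the relation $2w=h_l(Z)(v+w)$.

At each index, the output of every stage is thus a fixed multiple of its input plus an offset determined by indices of degree at least two higher. The offsets are computed from the innermost stage outwards, and the inputs afterwards in the reverse order. These recurrences can run alongside the backward substitution for $F$, and the transposed operations reverse the same steps. Each mean solve in (3.8) is then accompanied, on average, by $O(M)$ products with stiffness matrices and $O(M+rL)$ vector updates.

## 4. Modified preconditioners for moderate polynomial degree

We now replace $n$ by $1+k/M$. Let $s(\alpha)=k-|\alpha|$. The $M+1$ numbers $\alpha_1,\dots,\alpha_M,s(\alpha)$ play symmetric roles, so the average of $s(\alpha)$ over $\mathbb I$ is $k/(M+1)$. We localize in $s(\alpha)$ by a quadratic partition of unity, as in the IMS localization formula [3].

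Put $s_j=2^j(1+k/M)$ for $j\ge0$. Let $\chi_0=1$ on $[0,s_0]$. On $[s_j,s_{j+1}]$ let
$$
\chi_j(s)=\cos\vartheta,\qquad\chi_{j+1}(s)=\sin\vartheta,\qquad\vartheta=\tfrac\pi2(s/s_j-1).
$$
All other values are zero. Then $\sum_j\chi_j^2=1$, and at most two of the $\chi_j$ are nonzero at any point. Each $\chi_j$ has Lipschitz constant at most $\pi/s_j$ and vanishes for $s\ge2s_j$. Put $X_j=\operatorname{diag}\bigl(\chi_j(s(\alpha))\bigr)$ and $\mathbf X_j=X_j\otimes I$.

**Lemma 4.1.** *Let $\hat A_j=A+s_j^{-2}P_0$. Then*
$$
\sum_j\|\mathbf X_j\mathbf v\|_{\hat A_j}^2\lesssim\|\mathbf v\|_A^2,\qquad\Bigl\|\sum_j\mathbf X_j\mathbf v_j\Bigr\|_A^2\lesssim\sum_j\|\mathbf v_j\|_{\hat A_j}^2 .
$$

*Proof.* We argue termwise. For the terms coming from $K_*$, both claims follow from $\sum_jX_j^2=I$ and $s_j\ge1$. For the other terms, Lemma 3.1(a) lets us replace $v^T(I\pm G_m)v$ by $\|Dv\|^2$, where $D=I\pm Z_m$.

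Expanding $D^{-1}$ gives $|v_\alpha|\le\sum_{i=0}^{s(\alpha)}|(Dv)_{\alpha+ie_m}|$. Hardy's inequality [6] states that
$$
\sum_{s\ge0}\Bigl(\frac1{s+1}\sum_{i=0}^s|d_i|\Bigr)^2\le4\sum_{s\ge0}d_s^2 .
$$
Applying it along each line of indices in direction $e_m$, we obtain
$$
\sum_\alpha\frac{v_\alpha^2}{(s(\alpha)+1)^2}\le4\|Dv\|^2. \tag{4.1}
$$
If $\chi_j(s)\ne0$, then $s+1\le3s_j$. Hence (4.1) gives $\sum_js_j^{-2}\|X_jv\|^2\lesssim\|Dv\|^2$.

Let $\Delta_j=DX_j-X_jD$. Row $\alpha$ of $\Delta_j$ vanishes if $s(\alpha)=0$. For $s=s(\alpha)\ge1$,
$$
|(\Delta_jv)_\alpha|\le|\chi_j(s)-\chi_j(s-1)|\,|v_{\alpha+e_m}| .
$$
For a given $s$, the difference is nonzero for at most four values of $j$. For these it is at most $\pi/s_j\le3\pi/s$. Since $s=s(\alpha+e_m)+1$, we obtain, using (4.1) for the first bound,
$$
\sum_j\|\Delta_jv\|^2\lesssim\|Dv\|^2,\qquad\Bigl\|\sum_j\Delta_jv_j\Bigr\|^2\lesssim\sum_js_j^{-2}\|v_j\|^2 .
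$$
Both claims now follow from $DX_j=X_jD+\Delta_j$ and $\sum_jX_j^2=I$. ∎

**Theorem 4.2.** $Q_*\lesssim N_y\Phi_r(1+k/M)$.

*Proof.* Put $\mathbb I_0=\mathbb I$ and $\mathbb I_j=\{\alpha\in\mathbb I:s(\alpha)\ge s_{j-1}\}$ for $j\ge1$, discarding empty sets. Each $\mathbb I_j$ is a total-degree index set, and $X_j$ vanishes outside it. The average of $s(\alpha)$ is less than $s_0$, so
$$
\#\mathbb I_j\le2^{1-j}N_y .
$$

Let $A_j$ be the principal submatrix of $\hat A_j$ on $\mathbb I_j$. Let $\mathcal X_j$ be extension by zero from $\mathbb I_j$, followed by $\mathbf X_j$. We claim that
$$
\sum_j\mathcal X_jA_j^{-1}\mathcal X_j^T\asymp A^{-1}. \tag{4.2}
$$
The upper bound follows from the second inequality of Lemma 4.1 and (3.9). For the lower bound, $\sum_j\mathcal X_j\mathcal X_j^T=I$ and the first inequality of Lemma 4.1 give
$$
|\mathbf g^T\mathbf v|^2\lesssim\|\mathbf v\|_A^2\sum_j\mathbf g^T\mathcal X_jA_j^{-1}\mathcal X_j^T\mathbf g .
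$$
Taking $\mathbf v=A^{-1}\mathbf g$ proves (4.2).

The matrix $A_j$ is itself an SGFEM matrix, with mean coefficient $(1+s_j^{-2})a_0$. Its mean stiffness matrix is a known multiple of $K_0$. Its data satisfy (2.1) with the same $r$ and with $\tau_j=(1+s_j^{-2})^{-1}$, for which $(1-\tau_j)^{-1/2}\le2s_j$. Theorem 3.5 therefore supplies a scheme $B_j$ of quality 2 for $A_j$ with $O\bigl(\#\mathbb I_j\,\Phi_r(2s_j)\bigr)$ mean solves.

By (4.2), a fixed multiple of $\sum_j\mathcal X_jB_j\mathcal X_j^T$ has quality $O(1)$. Concavity of the logarithm gives $\Phi_r(\lambda t)\le\sqrt\lambda\,\Phi_r(t)$ for $\lambda\ge1$. The total number of solves is thus
$$
\lesssim N_y\Phi_r(s_0)\sum_{j\ge0}2^{-j/2}\lesssim N_y\Phi_r(s_0).
$$
An application of (2.4) completes the proof. ∎

## 5. Lower bounds

We bound the cost of an arbitrary scheme in terms of the matrix
$$
H=\frac1r\sum_{m=1}^r(I+\tau G_m)^{-1},
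$$
and then estimate its eigenvalues.

### 5.1. A Markov inequality for matrix polynomials

For scalar polynomials, the next lemma is the endpoint case of Markov's inequality. Its proof adapts the Bernstein–Walsh argument (see [11]) to a sum over eigenvalues.

**Lemma 5.1.** *Let $W(t)$ be a polynomial with real symmetric $N\times N$ coefficients. Suppose that $W(0)=0$, $W'(0)>0$ and $0\le W(t)\le I$ on $[0,1]$. If $\det(\lambda I-W(t))$ has degree at most $Q$ in $t$, then*
$$
\operatorname{tr}\bigl(W'(0)^{1/2}\bigr)\le Q .
$$

*Proof.* Let $\mu$ be the arcsine distribution on $[0,1]$. The Green function of the complement of this interval is
$$
g(z)=\int\log\bigl(4|z-\lambda|\bigr)\,d\mu(\lambda).
$$
It is continuous on $\mathbb C$, zero on $[0,1]$ and harmonic elsewhere. It equals $\log|z|+O(1)$ at infinity, and $g(-s)=2\operatorname{arsinh}\sqrt s$ for $s\ge0$.

For complex $t$, sum over the eigenvalues of $W(t)$ to define
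$$
u(t)=\sum_ig\bigl(\lambda_i(W(t))\bigr)=\int\log\bigl|4^N\det(\lambda I-W(t))\bigr|\,d\mu(\lambda).
$$
The first expression shows that $u$ is continuous and vanishes on $[0,1]$. The second shows that $u$ is subharmonic and that $u(t)\le Q\log|t|+O(1)$ at infinity.

Thus $u-Qg$ is subharmonic and bounded above outside $[0,1]$, with boundary value zero. Its singularity at infinity is removable, and the maximum principle gives $u\le Qg$.

As $s\downarrow0$, the eigenvalues of the symmetric matrix $W(-s)$ are $-s\lambda_i(W'(0))+O(s^2)$. Dividing $u(-s)\le Qg(-s)$ by $2\sqrt s$ and letting $s\downarrow0$ proves the claim. ∎

### 5.2. A layered test problem

**Theorem 5.2.** *Every scheme with $Q$ mean solves and quality $\kappa$ satisfies*
$$
Q\sqrt\kappa\ge\operatorname{tr}H^{1/2}.
$$
*This holds even if quality $\kappa$ is required only for one-dimensional data with $a_0=1$ and $a_m=0$ for $m>r$.*

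*Proof.* For $0<t<1$, divide $\Omega=(0,1)$ into $r$ elements of length $t/r$, followed by the element $(t,1)$. Use continuous piecewise linear functions. Let $a_0=1$. For $m\le r$, let $a_m$ equal $\tau$ on the $m$th element and zero elsewhere. Let $a_m=0$ for $m>r$. These data are admissible.

A change of finite element basis transforms $BA$ by a similarity and preserves the symmetry of $B$. We may therefore use as coordinates the slopes on the first $r$ elements, multiplied by $\sqrt{t/r}$. In these coordinates,
$$
K_m=\tau e_me_m^T\quad(1\le m\le r),\qquad K_0=I+\rho\,\bar e\bar e^T,
$$
where $\bar e=r^{-1/2}(1,\dots,1)^T$ and $\rho=t/(1-t)$. The dependence on $t$ is confined to one rank-one term.

Write $\mathbf e=I\otimes\bar e$, with an identity of the appropriate size. We use the Woodbury formula in the form
$$
\mathbf e^T(X+\rho\,\mathbf e\mathbf e^T)^{-1}\mathbf e=\bigl((\mathbf e^TX^{-1}\mathbf e)^{-1}+\rho I\bigr)^{-1}. \tag{5.1}
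$$
Since $A=\sum_{m\le r}(I+\tau G_m)\otimes e_me_m^T+\rho\,\mathbf e\mathbf e^T$, it gives
$$
\mathbf e^TA^{-1}\mathbf e=(H^{-1}+\rho I)^{-1}.
$$
Put $W(t)=\rho\,\mathbf e^TB\mathbf e$. From $A^{-1}\le B\le\kappa A^{-1}$ we obtain
$$
\rho(H^{-1}+\rho I)^{-1}\le W(t)\le\kappa I,\qquad0<t<1. \tag{5.2}
$$

Next we compute $W$ from Definition 2.1, regarding the $C_m$ as strictly lower triangular $Q\times Q$ matrices. Replacing $\mathbf w_i$ by $\mathbf w_i-\sum_{j<i}[C_0]_{ij}\mathbf w_j$, we may assume $C_0=0$. Then
$$
B=(C_{\rm out}\otimes I)(X+\rho\,\mathbf e\mathbf e^T)^{-1}(C_{\rm in}\otimes I),\qquad X=I-\sum_{m=1}^rC_m\otimes K_m .
$$
The matrix $X$ is block unit lower triangular and independent of $t$. Hence $(\mathbf e^TX^{-1}\mathbf e)^{-1}=I-J$, where $J$ is a strictly lower triangular $Q\times Q$ matrix independent of $t$. By (5.1),
$$
W(t)=t\,C_{\rm out}\bigl(I-(1-t)J\bigr)^{-1}C_{\rm in}.
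$$
Since $J$ is nilpotent, this is a polynomial with $W(0)=0$. Its coefficients are symmetric, because its values on $(0,1)$ are. For $\lambda\ne0$,
$$
\det\bigl(I-\lambda^{-1}W(t)\bigr)=\det\bigl(I-(1-t)J-\lambda^{-1}t\,C_{\rm in}C_{\rm out}\bigr),
$$
which has degree at most $Q$ in $t$.

Dividing the lower bound in (5.2) by $t$ and letting $t\downarrow0$ gives $W'(0)\ge H$. Lemma 5.1, applied to $W/\kappa$, completes the proof. ∎

### 5.3. The eigenvalues of $H$

**Lemma 5.3.** $\operatorname{tr}H^{1/2}\gtrsim N_y\Phi_r(\nu)$.

*Proof.* We have $\Phi_r(\nu)\le\sqrt\nu$ and $H\ge I/2$, so we may assume $\nu\ge4$. Fix an integer $\ell$ with $2\le\ell\le\nu/2$, and put $\eta=\min\{1,r/\ell\}$. We first show that
$$
H\text{ has at least }\frac{\eta N_y}{24}\text{ eigenvalues that are at least }\frac{\ell}{24\eta}. \tag{5.3}
$$

For $m\le r$, cut every line of $\mathbb I$ in direction $e_m$ into consecutive segments of $\ell$ indices, starting at $\alpha_m=0$. Any leftover index has $s(\alpha)<\ell$. Each value of $s(\alpha)$ is taken at most
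$$
\binom{M+k-1}{M-1}=\frac{N_y}{1+k/M}\le\frac{N_y}\nu
$$
times. So at most half of the indices are left over. The number $b$ of segments, which does not depend on $m$, therefore satisfies $N_y/(2\ell)\le b\le N_y/\ell$.

On each segment place the unit vector $v$ with entries
$$
(-1)^i\sqrt{2/\ell}\,\sin(\pi i/\ell),\qquad i=0,\dots,\ell-1 .
$$
Since $c_j\ge1/2$ and $1-\tau\le\ell^{-2}$,
$$
v^T(I+\tau G_m)v\le1-\tau\cos(\pi/\ell)\le6\ell^{-2}.
$$
The first entry of each such vector is zero, so vectors on different segments are orthogonal with respect to both $I$ and $G_m$. Let $\Pi_m$ be the orthogonal projection onto their span. Then
$$
\|(I+\tau G_m)^{1/2}\Pi_m\|^2\le6\ell^{-2},
$$
and taking the transpose shows that $\Pi_m\le6\ell^{-2}(I+\tau G_m)^{-1}$. Hence
$$
H\ge\frac{\ell^2}{6r}\,\Sigma,\qquad\Sigma=\sum_{m=1}^r\Pi_m .
$$

Lines in different directions share at most one index. Thus, for $m\ne m'$, only diagonal entries contribute to $\operatorname{tr}(\Pi_m\Pi_{m'})$. These entries are at most $2/\ell$, so this trace is at most $2b/\ell$. It follows that
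$$
\operatorname{tr}\Sigma=rb,\qquad\operatorname{tr}\Sigma^2\le rb\,(1+2r/\ell),\qquad\operatorname{rank}\Sigma\le\eta N_y .
$$
The eigenvalues of $\Sigma$ below $rb/(2\eta N_y)$ carry at most half of its trace. By the Cauchy–Schwarz inequality, the number of remaining eigenvalues is at least
$$
\frac{(\operatorname{tr}\Sigma)^2}{4\operatorname{tr}\Sigma^2}\ge\frac{rN_y}{8(\ell+2r)}\ge\frac{\eta N_y}{24}.
$$
Each of them is at least $r/(4\ell\eta)$. This proves (5.3).

Let $\ell_*=\lfloor\nu/2\rfloor$. If $\ell_*\le2r$, then (5.3) with $\ell=\ell_*$ gives $\operatorname{tr}H^{1/2}\gtrsim N_y\sqrt\nu$, which suffices.

Otherwise, let $\mathcal N(t)$ count the eigenvalues of $H^{1/2}$ that are at least $t$. For $r<\ell\le\ell_*$, (5.3) says that $\mathcal N(\ell/\sqrt{24r})\ge rN_y/(24\ell)$. Since $\mathcal N$ is nonincreasing,
$$
\operatorname{tr}H^{1/2}=\int_0^\infty\mathcal N(t)\,dt\gtrsim N_y\sqrt r\sum_{\ell=r+1}^{\ell_*}\frac1\ell\ge N_y\sqrt r\,\log\frac{\ell_*+1}{r+1}.
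$$
The last quotient is at least $\max\{2,\nu/(4r)\}$. Its logarithm is therefore $\gtrsim\log(1+\sqrt{\nu/r})$. ∎

*Proof of Theorem 2.2.* Since $\Phi_r$ is increasing, Theorems 3.5 and 4.2 give $Q_*\lesssim N_y\Phi_r(\nu)$. Theorem 5.2 and Lemma 5.3 give $Q\sqrt\kappa\gtrsim N_y\Phi_r(\nu)$, using only data with $A=P_r$. ∎

## 6. Summary and future work

For affine coefficients with uniform parameters and complete polynomial spaces, we have determined the worst-case number of mean solves needed by the schemes of Definition 2.1. The result holds up to absolute constants, simultaneously in $r$, $M$, $k$ and $\tau$. Under (2.1), the full matrix $A$ needs no more mean solves, in order, than the truncation $P_r$. For fixed $r$, $O(N_y\log(2/(1-\tau)))$ mean solves suffice. For $k\le M$, $O(N_y)$ suffice for every $r$ and every $\tau<1$.

The constants have not been optimized, and we report no numerical experiments. Whether the new sweeps outperform SBGS at the low degrees tested in [2] remains to be investigated. The lower bound is not asserted for methods that solve with matrices other than $K_0$, or that choose their scalars from the data, as the Kronecker product preconditioner and inner Krylov iterations do. Finally, Lemma 3.1 relies on the Legendre recurrence, so other parameter distributions and non-affine coefficients require further analysis.

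## References

1. O. Axelsson, *A generalized SSOR method*, BIT 12 (1972), 443–467.
2. A. Bespalov, D. Loghin and R. Youngnoi, *Truncation preconditioners for stochastic Galerkin finite element discretizations*, SIAM J. Sci. Comput. 43 (2021), S92–S116; arXiv:2006.06428.
3. H. L. Cycon, R. G. Froese, W. Kirsch and B. Simon, *Schrödinger Operators*, Springer, 1987.
4. M. Dereziński, E. N. Epperly and R. A. Meyer, *The matrix-vector complexity of Ax = b*, arXiv:2602.04842.
5. R. G. Ghanem and R. M. Kruger, *Numerical solution of spectral stochastic finite element systems*, Comput. Methods Appl. Mech. Engrg. 129 (1996), 289–303.
6. G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.
7. M. Kubínová and I. Pultarová, *Block preconditioning of stochastic Galerkin problems: new two-sided guaranteed spectral bounds*, SIAM/ASA J. Uncertain. Quantif. 8 (2020), 88–113.
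8. Z. Li, A. Onwunta and B. Sousedík, *Stochastic Galerkin method and hierarchical preconditioning for PDE-constrained optimization*, arXiv:2512.23804.
9. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
10. C. E. Powell and H. C. Elman, *Block-diagonal preconditioning for spectral stochastic finite-element systems*, IMA J. Numer. Anal. 29 (2009), 350–375.
11. T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.
12. E. Rosseel and S. Vandewalle, *Iterative solvers for the stochastic finite element method*, SIAM J. Sci. Comput. 32 (2010), 372–397.
13. B. Sousedík and R. G. Ghanem, *Truncated hierarchical preconditioning for the stochastic Galerkin FEM*, Int. J. Uncertain. Quantif. 4 (2014), 333–348.
14. E. Ullmann, *A Kronecker product preconditioner for stochastic Galerkin finite element discretizations*, SIAM J. Sci. Comput. 32 (2010), 923–946.
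15. B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Advances in Neural Information Processing Systems 29, 2016.
16. J. Xu, *Iterative methods by space decomposition and subspace correction*, SIAM Rev. 34 (1992), 581–613.
17. B. Zheng, G. Lin and J. Xu, *Block triangular preconditioning for stochastic Galerkin method*, arXiv:1304.1755.
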